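# The quadratic 0–1 knapsack problem on minor-closed classes of signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The signed support of an instance of the quadratic 0–1 knapsack problem (QKP) records which quadratic terms occur and what their signs are. We classify QKP on every class of signed graphs that is closed under signed minors. If the class contains all planar signed graphs or all positive complete graphs, the problem is strongly NP-hard. For every other such class we give an exact algorithm whose running time is quasi-polynomial in the number of variables and the capacity. Without the knapsack constraint, it suffices that the class misses one planar signed graph. In particular, maximum weight independent set is solvable in quasi-polynomial time on graphs that exclude a fixed planar graph as an odd minor.

*Keywords:* Knapsack problem; Quadratic 0–1 optimization; Signed graph; Graph minor; Computational complexity

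## 1. Introduction

In the *quadratic 0–1 knapsack problem* (*QKP*) of Gallo et al. [11], we are given a graph $G=(V,E)$ on $V=\{1,\dots,n\}$ and have to

$$
\begin{aligned}
\text{maximize }\ & F(x)=\sum_{i\in V}c_ix_i+\sum_{ij\in E}c_{ij}x_ix_j\\
\text{subject to }\ & a(x)=\sum_{i\in V}a_ix_i\le b,\qquad x\in\{0,1\}^n .
\end{aligned}
$$

The weights $a_i\le b$ and the capacity $b$ are non-negative integers. The costs $c_i$ and $c_{ij}$ are integers of either sign. The graph $G$ is the *support* of the instance.

Rader and Woeginger [21] solved QKP in pseudo-polynomial time on edge series–parallel supports and proved it strongly NP-hard on vertex series–parallel supports. They suggested exploiting the structure of the support further. For non-negative costs, Pferschy and Schauer [19] obtained an FPTAS for bounded treewidth and a PTAS for graphs with an excluded minor. Kumabe et al. [17] solved knapsack problems on trees in time linear in $b$. For planar graphs, a parameterized subexponential algorithm for densest $k$-subgraph is given in [3], and a bicriteria approximation scheme for minimum bisection in [10].

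If the signs of the costs are unrestricted, the theory essentially ends at bounded treewidth, even without the knapsack constraint [4,7]. But signs matter: if all $c_{ij}\ge0$, the unconstrained problem is a minimum cut problem on every graph [20]. We therefore attach to each edge the sign of its coefficient, as Weller [24] did in the study of LP relaxations. Setting a coefficient to zero deletes an edge, complementing a variable reverses the signs at a vertex, and identifying two variables contracts an edge. These operations define *signed minors*.

In this paper we classify all classes $\mathcal C$ of signed graphs that are closed under signed minors (Theorem 6.2). There are three cases.

- If $\mathcal C$ contains all planar signed graphs, then QKP on $\mathcal C$ is strongly NP-hard even without the knapsack constraint.
- If $\mathcal C$ misses a planar signed graph but contains all positive complete graphs, then QKP is strongly NP-hard, while the unconstrained problem is solvable in quasi-polynomial time.
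- Otherwise, QKP is solvable exactly in time $2^{O(\log^{14}(n+b))}$ times a polynomial in the input length.

The constants depend on $\mathcal C$. The last case includes all classes of bounded treewidth. It also includes the signed graphs that exclude a fixed minor and have a bounded number of disjoint negative cycles, and among these the positive graphs with an excluded minor.

The unconstrained algorithm allows arbitrarily large clique minors. It finds a maximum weight independent set in quasi-polynomial time in graphs that exclude a fixed planar graph as an odd minor. Polynomial algorithms are known under the stronger assumptions of bounded odd cycle packing number [9] and bounded odd-cycle-packing-treewidth [5].

Our algorithm studies the edges that an optimal solution satisfies. A component of this subgraph can be recovered if it decomposes along sets on which the solution is easy to guess. We show that many components must decompose in this way, unless the support contains every signed grid of a prescribed size as a signed minor. The test used in the recovery is a form of the persistency argument of Hammer et al. [15]. To make it work under a knapsack constraint, we combine it with sunflowers [8] and a halving argument of Alon et al. [1].

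*Organization of the paper.* Section 2 collects definitions and known results on minors. Section 3 describes the recovery procedure, and Section 4 analyzes the subgraph of satisfied edges. Section 5 assembles the algorithm. Section 6 gives the hardness results and the classification, and Section 7 concludes.

## 2. Signed graphs and minors

A *signed graph* is a simple graph whose edges are positive or negative. An instance is *supported on* it if $c_{ij}\ge0$ on positive edges and $c_{ij}\le0$ on negative edges. An assignment $x$ *satisfies* a positive edge $ij$ if $x_i=x_j$, and a negative edge $ij$ if $x_i\ne x_j$. All other edges are *violated*.

The sign of a path or cycle is the product of the signs of its edges. *Switching* at a vertex reverses the signs of its edges. A signed graph is *balanced* if it has no negative cycle, or equivalently if it can be switched to be positive. A *signed minor* arises by deleting vertices and edges, switching, and contracting positive edges, where one edge is kept from each set of parallel edges. A signed graph is *$k$-universal* if every signing of the $k\times k$ grid is a signed minor of it. We always take $k\ge2$.

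Unqualified terms such as minor and treewidth refer to the underlying graph. A *model* of a minor is its family of connected branch sets. We write $N(K)$ for the set of neighbors of $K$ outside $K$. Two vertex sets *touch* if they intersect or are joined by an edge. A *separation* $(Y,Z)$ has $Y\cup Z=V$ and no edge between $Y\setminus Z$ and $Z\setminus Y$; its order is $|Y\cap Z|$.

For every vertex set $R$, a tree decomposition has a bag whose removal leaves at most $|R|/2$ vertices of $R$ in each component. We call it a *centroid bag* for $R$. The blocks of a graph are the bags of a tree decomposition.

**Lemma 2.1.** *Let $\mathcal C$ be closed under signed minors.*

(a) *If $\mathcal C$ misses a planar signed graph, then for some $k$ no member of $\mathcal C$ is $k$-universal.*

(b) *Every signing of $K_m$ is a signed minor of the negative $K_{2m}$.*

(c) *If $\mathcal C$ misses the positive $K_m$, then for some $h$ no member of $\mathcal C$ has a $K_h$ minor.*

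**Proof.** (a) Every planar graph is a minor of a grid, and the grid can be signed to produce any desired signs.

(b) Pair up the vertices, switch at one vertex of each pair, and contract the pairs. Any two pairs are joined by edges of both signs.

(c) A $K_h$ minor gives some signing of $K_h$ as a signed minor. For large $h$, Ramsey's theorem finds a positive $K_m$ or a negative $K_{2m}$ in it. Apply (b). □

We use five known facts.

**(F1)** [22] For every $m$, graphs of sufficiently large treewidth have an $m\times m$ grid minor.

**(F2)** [18] Graphs without a $K_h$ minor have average degree bounded in terms of $h$.

**(F3)** [6] For every $\theta$ there is $q$ such that a tree decomposition with the following properties can be computed in polynomial time. Adjacent bags share at most $q$ vertices. For every bag $B$ and every separation $(Y,Z)$ of order at most $\theta$, we have $|Y\cap B|\le q$ or $|Z\cap B|\le q$.

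Let $B$ be such a bag with $|B|>3q$. Call a side *small* if it has at most $q$ vertices of $B$. This defines a tangle of order $\theta+1$. For $h\le\theta$, a $K_h$ model is *central* if no branch set lies in $Y\setminus Z$ for a separation $(Y,Z)$ of order less than $h$ with $Y$ small. The next fact is the local structure theorem, applied to this tangle.

**(F4)** [23,14] For every $h$ there are $\theta_0$ and $r$ with the following property. If $\theta\ge\max\{h,\theta_0\}$ and there is no central $K_h$ model, then there are $A\subseteq B_0\subseteq V$ with $|A|\le\theta_0$ such that:

- Every component $K$ of $G-B_0$ has $|N(K)|\le\theta_0$, and $K\cup N(K)$ is small.
- Turn each such $N(K)$ into a clique in $G[B_0]$, and delete $A$. The resulting graph has no minor consisting of the $r\times r$ grid and a vertex adjacent to all grid vertices.

Here [23] embeds the resulting graph in a surface of bounded genus, up to a bounded number of vortices of bounded width. By [14], the treewidth of a connected minor of such a graph is bounded in terms of its diameter.

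**(F5)** [13] Let $h$ be sufficiently large in terms of $\ell$, and let $G$ have a $K_h$ model but no negative $K_\ell$ as a signed minor. Then there is a set $A$ of fewer than $8\ell$ vertices such that the block of $G-A$ meeting all branch sets disjoint from $A$ is balanced.

In [13] all edges are negative. The signed form follows by replacing each positive edge with a path of two negative edges.

Given $B$ and $q$, call a vertex set *fat* if it is connected and has more than $q$ vertices of $B$.

**Lemma 2.2.** *For all $k$ and $h_0$ there are constants $h\ge h_0$, $\theta$, $q$ and $r$ with the following property. If $G$ is not $k$-universal, we can compute in polynomial time a set $B$ such that each component of $G-B$ has at most $n/2$ vertices and at most $q$ neighbors. Moreover, there is a set $A$ of at most $\theta$ vertices for which one of the following holds.*

(I) *$G$ has no $K_h$ model with fat branch sets. In $G-A$ there is no model of the $r\times r$ grid with fat branch sets that are all adjacent to one further connected set, disjoint from them.*

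(II) *$G$ has a $K_h$ minor, and $G-A$ has a balanced block $C$ such that each component of $G-A-C$ has at most $q$ vertices of $B$.*

**Proof.** Put $\ell=2k^2$. By Lemma 2.1(b), the negative $K_\ell$ is not a signed minor of $G$. Choose $h>\max\{h_0,8\ell\}$ large enough for (F5). Take $\theta_0$ and $r$ from (F4), put $\theta=\max\{h,\theta_0\}$, and increase $r$ so that $r>\theta$. Let $B$ be a centroid bag for $V$ in the decomposition of (F3). If $|B|\le3q$, there are no three disjoint fat sets, and (I) holds with $A=\emptyset$. So assume $|B|>3q$.

Suppose there is no central $K_h$ model. A model with fat branch sets would be central, which gives the first part of (I). Take $A$ and $B_0$ from (F4), and suppose the forbidden grid model exists. Its branch sets are fat, so they meet $B_0$. The further set also meets $B_0$: if it lay in a component $K$ of $G-B_0$, all $r^2$ branch sets would meet $N(K)$. Intersecting all these sets with $B_0$ gives the minor excluded in (F4). Hence (I) holds.

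Suppose there is a central model. Take $A$ and the block $C$ from (F5). A component $K$ of $G-A-C$ has at most one neighbor in $C$, so $|A\cup N(K)|<h$. Some branch set therefore avoids $A\cup N(K)$. It meets $C$, so it also avoids $K$. By centrality, $K\cup N(K)$ is the small side of the separation $(K\cup N(K),V\setminus K)$. Hence (II) holds. □

## 3. Recovering an optimal solution from fragments

From now on we allow integer weights of either sign and solve the *exact problem*: for every attainable weight, find a best assignment of that weight. Put $W=\sum_i|a_i|$ and $\lambda=\lceil\log_2(n+W+2)\rceil$.

Fix $k$ and $h_0$. An instance is *admissible* if its support is not $k$-universal, and in addition the support has no $K_{h_0}$ minor or all weights are zero. Fixing variables and changing linear coefficients preserves admissibility. An *oracle call* solves an admissible instance with at most $n/2$ variables and total absolute weight at most $W$. In this section $n$ need only be an upper bound on $|V|$.

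Multiply all costs by $2^n$ and add $2^{i-1}$ to $c_i$. Distinct assignments then have distinct values, and optimal assignments remain optimal for the original costs. Let $x^*$ be the optimal assignment of some weight, and let $H^*$ be the spanning subgraph of edges that it satisfies. A partial assignment is *correct* if it agrees with $x^*$. The algorithms below depend neither on $x^*$ nor on its weight.

With $w_e=|c_e|/2$, we can write

$$F(x)=(\text{an affine function of }x)-\sum_{e\text{ violated by }x}w_e. \tag{1}$$

### 3.1. Testing a candidate

A *candidate* is a pair $(p,\rho)$ of partial assignments with disjoint domains $P$ and $R\ne\emptyset$. It is *exact* if both are correct and $R$ is a component of $H^*-P$. It is *wrong* if $p$ is correct and $\rho$ is not; its *error set* is then $\{i\in R:\rho_i\ne x_i^*\}$. Candidates touch if their sets $R$ do.

For $z\in\{0,1\}^R$, let $F_R(z)$ be the sum of the terms of (1) that involve $R$, evaluated as follows. The variables in $P$ are set to $p$. An edge from $i\in R$ to $V\setminus(P\cup R)$ counts as violated if and only if $z_i=\rho_i$. For non-empty $Z\subseteq R$, let $\rho^Z$ be $\rho$ with the values on $Z$ flipped, and put

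$$g(Z)=F_R(\rho)-F_R(\rho^Z),\qquad d(Z)=\sum_{i\in Z}a_i(2\rho_i-1).$$

**Lemma 3.1.** *If the candidate is exact, flipping a non-empty $Z\subseteq R$ in $x^*$ changes the weight by $-d(Z)$ and the value by $-g(Z)$. If it is wrong with error set $Z$, flipping $Z$ in $x^*$ changes the weight by $d(Z)$ and the value by at least $g(Z)$.*

**Proof.** In the first case, all edges from $R$ to $V\setminus(P\cup R)$ are violated by $x^*$, as $F_R$ assumes. In the second case, $g(Z)$ charges $-w_e$ for every edge $e$ from $Z$ to $V\setminus(P\cup R)$, and the true change is at least this. All other terms are counted exactly. □

Suppose $|R|\le n/2$. For every value $d$ taken by $d(Z)$, the candidate has a *query* $(d,g)$, where $g=\min\{g(Z):d(Z)=d\}$. We compute these with $|R|$ oracle calls, each forcing one variable to differ from $\rho$. Queries of different candidates are regarded as different.

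The *true label* of a query is $-1$ if its candidate is exact. It is $+1$ if its candidate is wrong and the error set $Z$ has $d(Z)=d$. Otherwise it is undefined. By Lemma 3.1:

(∗) If $(d,g)$ has true label $\varepsilon$, then flipping some non-empty subset of $R$ in $x^*$ changes the weight by $\varepsilon d$ and the value by at least $\varepsilon g$.

### 3.2. Filtering a list of candidates

Choose $s=O(\lambda)$ with $s\ge2$ and $2^s>2sW+1$. Choose $u=O(\lambda^2)$ with $2^u>(2uW+1)^s$, and put $N=2su^2=O(\lambda^5)$.

A *conflict* is a non-empty set of at most $s$ queries $(d_j,g_j)$ with labels $\varepsilon_j=\pm1$ such that $\sum_j\varepsilon_jd_j=0$ and $\sum_j\varepsilon_jg_j\ge0$. It is *true* if its labels are the true ones. Two conflicts touch if some of their candidates do.

**Lemma 3.2.** *There are no $N$ pairwise non-touching true conflicts.*

**Proof.** Suppose there are. For conflict $i$, let $Z_{i,0},\dots,Z_{i,s-1}$ be the sets given by (∗), padded with empty sets. Let $v_i\in\mathbb Z^s$ list the changes in weight caused by flipping each of them. The entries of $v_i$ sum to $0$, and the $s$ changes in value have a non-negative sum.

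Sums of $u$ of the vectors $v_i$ take fewer than $2^u$ values, while $\binom Nu\ge(2su)^u$. Hence more than $(su)^u\ge u!\,(s-1)^u$ index sets of size $u$ have the same sum. By the sunflower lemma [8], $s$ of them have the same pairwise intersection. Removing it leaves disjoint non-empty sets $I_0,\dots,I_{s-1}$ with a common sum $v$. The entries of $v$ add up to $0$.

For $\tau=0,\dots,s-1$, form $x^\tau$ from $x^*$ by flipping $Z_{i,j+\tau}$ for all $j$ and all $i\in I_j$, with the second index taken modulo $s$. These sets do not touch, so their effects add. The weight changes by the sum of the entries of $v$, which is $0$.

Each set $Z_{i,j}$ with $i\in I_0\cup\dots\cup I_{s-1}$ is used for exactly one $\tau$. So $\sum_\tau(F(x^\tau)-F(x^*))\ge0$, and some $x^\tau$ differs from $x^*$. This contradicts the unique optimality of $x^*$. □

The next lemma is an algorithmic form of the disambiguation argument in [1].

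**Lemma 3.3.** *Given $M=2^{O(\lambda^2)}$ queries, we can list in time $2^{O(\lambda^5)}$ complete labelings such that every conflict-free partial labeling agrees with one of them.*

**Proof.** For a partial labeling $L$, let $\sigma(L)$ count the sets $Y$ of unlabeled queries such that every labeling of $Y$, together with $L$, is conflict-free.

Every such $Y$ has fewer than $s$ elements. Indeed, among the subsets of $s$ queries, two have the same sum of $d$-values. Remove their intersection, and label one remainder $+1$ and the other $-1$. This labeling or its opposite is a conflict. Thus $\sigma(\emptyset)\le(M+1)^s$, and $\sigma(L)$ can be computed by enumeration.

Let $L^+$ and $L^-$ extend $L$ by the two labels of a query $z$. A set counted by either extension is counted by $\sigma(L)$. If $Y$ is counted by both, then $Y\cup\{z\}$ is counted as well. Hence $\sigma(L)\ge\sigma(L^+)+\sigma(L^-)$. Let $\hat L$ complete $L$ by giving each unlabeled query the label with the larger count, breaking ties by $+1$.

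Given a conflict-free partial labeling $L^*$, start with $L=\emptyset$. While $\hat L$ contradicts $L^*$ at some query, add this query to $L$ with its label in $L^*$. Each step at least halves $\sigma(L)$, and $\sigma(L)\ge1$ throughout. So there are $O(\lambda^3)$ steps. It suffices to list $\hat L$ for all $L$ of this size. □

**Lemma 3.4.** *Given an admissible instance and $M=2^{O(\lambda^2)}$ candidates, we can compute with $2^{O(\lambda^{11})}$ operations and oracle calls a family of sublists with the following property. For every set $\mathcal T$ of exact candidates on the list with pairwise disjoint sets $R$, some sublist contains $\mathcal T$ and no wrong candidate.*

**Proof.** At most one member of $\mathcal T$ has $|R|>n/2$.

First let all weights be zero. Accept the candidates with $|R|\le n/2$ whose only query has $g>0$, and try all ways of adding at most one further candidate. By Lemma 3.1 and the unique optimality of $x^*$, exact candidates with $|R|\le n/2$ pass the test and wrong ones fail. So one choice works.

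Now let $G$ have no $K_{h_0}$ minor. In one *round* we choose a set $\mathcal N$ of $O(Ns\log M)$ candidates, a set $\mathcal Z$ of at most $Ns$ candidates, and a labeling from Lemma 3.3. There are $2^{O(\lambda^{10})}$ choices. We accept the members of $\mathcal N$. We also accept every candidate with $|R|\le n/2$ that touches no member of $\mathcal N\cup\mathcal Z$ and has all its queries labeled $-1$.

Let $\mathcal T'\subseteq\mathcal T$ consist of $m\ge1$ pairwise non-touching candidates. We claim that some choice accepts at least half of $\mathcal T'$ and no wrong candidate.

Call a candidate *heavy* if it touches more than $m/(2Ns)$ members of $\mathcal T'$. By averaging, some member of $\mathcal T'$ touches at least a fraction $1/(2Ns)$ of any given set of heavy candidates. A greedy choice therefore gives $O(Ns\log M)$ members that together touch all heavy candidates. Let $\mathcal N$ consist of these, together with the member of $\mathcal T'$ with $|R|>n/2$ if there is one.

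Among the queries of candidates that do not touch $\mathcal N$, take a maximal family of pairwise non-touching true conflicts. Let $\mathcal Z$ be the set of their candidates. By Lemma 3.2, $|\mathcal Z|\le Ns$. No member of $\mathcal Z$ is heavy, so $\mathcal Z$ touches at most $m/2$ members of $\mathcal T'$.

By maximality, the true labels of the candidates that do not touch $\mathcal N\cup\mathcal Z$ are conflict-free. Choose a listed labeling that agrees with them. Among these candidates, the exact ones with $|R|\le n/2$ are accepted and the wrong ones are not. Members of $\mathcal T'\setminus\mathcal N$ do not touch $\mathcal N$, so the claim follows.

The sets $R$ of $\mathcal T$ are disjoint and connected, so the graph recording which of them touch is a minor of $G$. By (F2), every subset of $\mathcal T$ has a pairwise non-touching subset containing a constant fraction of its members. Hence $O(\lambda)$ suitable rounds together accept all of $\mathcal T$. We output the unions of the accepted sets over all sequences of $O(\lambda)$ rounds. □

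### 3.3. Growing the solution

Suppose we are given a list of partial assignments, called *fragments*. For a constant $t$, a component of $H^*$ is *$t$-thin* if it has a tree decomposition in which every bag is covered by the domains of at most $t$ correct fragments.

**Theorem 3.5.** *Given an admissible instance and $2^{O(\lambda)}$ fragments, we can compute with $2^{O(\lambda^{12})}$ operations and oracle calls a list of partial assignments, one of which is correct and covers all $t$-thin components of $H^*$.*

**Proof.** We first define *cells* $(P,R)$, which are used only in the analysis. The cells of level $0$ are the pairs $(\emptyset,X)$ with $X$ a $t$-thin component.

Given a cell $(P,R)$ with $R\subseteq X$, take a centroid bag for $R$ in the decomposition of $X$. Let $P'$ be the union of $P$ and the domains of at most $t$ correct fragments covering this bag. The children of the cell are the pairs $(P',R')$ with $R'$ a component of $H^*[R\setminus P']$.

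In every cell, $R$ is a component of $H^*-P$. The sets $R$ on one level are disjoint, and there are no cells on level $J=\lfloor\log_2n\rfloor+1$.

Let $\mathcal P_j$ be the set of consistent unions of at most $jt$ fragments. For $j\le J$ it has size $2^{O(\lambda^2)}$. For $j=J,\dots,0$ we compute a partial assignment $L_j(p)$ for each $p\in\mathcal P_j$, branching at each level. On one branch the following will hold:

- If $p$ is correct, then $L_j(p)$ is a correct extension of $p$.
- For each cell $(P,R)$ of level $j$, the domain of $L_j(x^*|_P)$ contains $R$.

Put $L_J(p)=p$. Given $L_{j+1}$, consider all $p\in\mathcal P_j$ and $p'\in\mathcal P_{j+1}$. On the vertices assigned by $L_{j+1}(p')$ but not by $p$, form the graph of edges satisfied by $L_{j+1}(p')$. For each component, list the candidate $(p,\rho)$, where $\rho$ is the restriction of $L_{j+1}(p')$ to that component.

Let $(P,R)$ be a cell of level $j$, with $P'$ as above. Then $L_{j+1}(x^*|_{P'})$ is correct, and it covers $P'$ and the children of the cell. So it covers $R$, and the exact candidate $(x^*|_P,x^*|_R)$ is listed.

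Branch over the sublists from Lemma 3.4. Let $L_j(p)$ be the union of $p$ and all $\rho$ with $(p,\rho)$ in the sublist; if this is inconsistent, put $L_j(p)=p$. Some sublist contains the exact candidates of all cells of level $j$ and no wrong candidate. It preserves both properties.

Output $L_0(\emptyset)$ on every branch. There are $O(\lambda)$ levels, each with $2^{O(\lambda^{11})}$ choices. □

## 4. The satisfied edges of an assignment

In this section $G$ is not $k$-universal, $B$ and $A$ satisfy (I) of Lemma 2.2, and $C$ is a block of $G-A$. We show that many components of the satisfied subgraph of $C$ decompose along a fixed system of paths. The paths come from a construction of Andreae [2]; see also [16].

**Lemma 4.1.** *The vertices of a graph can be partitioned into paths in polynomial time so that, if the graph has no $K_m$ minor, contracting the paths leaves a graph of treewidth less than $m^2$.*

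**Proof.** We remove trees one after another. Take a component $K$ of the remaining graph. For each earlier tree adjacent to $K$, pick one of its neighbors in $K$. The next tree is a minimal tree in $K$ through these vertices, or a single vertex if there are none.

By induction, the trees adjacent to a remaining component are pairwise adjacent. Without a $K_m$ minor there are at most $m-2$ of them. So the earlier neighbors of each tree form a clique of size at most $m-2$, and contracting the trees gives treewidth at most $m-2$. Each tree has at most $m$ leaves and splits into at most $m$ paths. □

Call the components of $C-B$ *pieces*, and let $C^\circ$ arise from $C$ by contracting every piece. The *nodes* of $C^\circ$ are the pieces and the vertices of $B\cap C$. No two pieces are adjacent, so at most one branch set of a clique model in $C^\circ$ avoids $B$.

Put $m_0=h(q+1)+1$. A $K_{m_0}$ model in $C^\circ$ could be grouped into a $K_h$ model with fat branch sets, so there is none. Apply Lemma 4.1 to $C^\circ$. Orient each path, and for each of its edges fix a corresponding edge of $C$, called a *link*.

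Let $y$ be any assignment on $C$, and let $H_y$ be the spanning subgraph of $C$ formed by the edges that it satisfies. The components of $H_y$ are called *patches*. A patch $X$ is *simple* if $C-X$ has at most three components.

A node is *clean* if $y$ satisfies all edges inside it. A subpath of one of our paths is *clean* if its nodes are clean and its links are satisfied. These edges connect all vertices of the subpath, so they leave only two possibilities for $y$ on it.

**Lemma 4.2.** *Let $X$ be a simple patch and $m=(2k-1)r^4$. Then $H_y[X]$ has no model of the $m\times m$ grid in which every branch set is fat and incident with a violated edge of $C$.*

**Proof.** Suppose there is such a model. Switch at all vertices with $y_i=1$, so that the positive edges of $C$ are exactly the satisfied ones. Enlarge the branch sets along positive edges until they cover $X$.

Tile the grid by $(2k-1)\times(2k-1)$ squares of side $r^4$. The squares with two odd coordinates will represent the vertices of a $k\times k$ grid. Let $D$ be a square between two of them, identified with the union of its branch sets. We show that these two squares are joined through $D$ by paths of both signs. This makes $G$ $k$-universal, a contradiction.

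The set $C\setminus D$ is the union of at most four connected sets: the rest of the grid and the components of $C-X$. Divide $D$ into $r\times r$ subsquares. By (I), one of them is not adjacent to the first of these sets. Subdivide it in the same way for the second set, and so on. After four steps we have a branch set $\beta\subseteq D$ whose neighbors in $C$ all lie in $D$.

Some negative edge is incident with $\beta$, and both its ends are in $D$. Since $D$ is connected by positive edges, $C[D]$ has a negative cycle $Z$ that meets $\beta$.

Assume without loss of generality that the two squares lie to the left and right of $D$. Form a graph $\Gamma$ from $C[D]$ by adding two terminals for these squares. Join each terminal to every row of $D$ by the positive edge that the grid model provides.

We claim that no vertex $v$ separates $Z$ from the terminals in $\Gamma$. This is clear if $v$ is a terminal. Otherwise $v$ lies in a branch set $U$, and every other branch set of $D$ reaches a terminal along its row while avoiding $v$. So if $Z-v$ lies in a component $K$ of $\Gamma-v$ without terminals, then $K\subseteq U$. As $Z$ meets $\beta$, we get $U=\beta$. All neighbors of $K$ in $C$ then lie in $D$, so $v$ is the only one. This is impossible, because the block $C$ is 2-connected.

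By Menger's theorem, two disjoint paths join the two terminals to $Z$. The two arcs of $Z$ between their ends have opposite signs, and they give the required paths. □

**Theorem 4.3.** *There is a constant $t_0$ such that, for every $y$ and every simple patch $X$, the graph $H_y[X]$ has a tree decomposition in which every bag is covered by at most $t_0$ clean subpaths and at most $t_0$ pieces.*

**Proof.** Consider the spanning subgraph of $H_y$ formed by the satisfied edges inside pieces and the satisfied links. Omit every link that leaves an unclean piece in the forward direction. Call the components of the result *parts*. Each part lies on one path and is covered by at most one clean subpath and at most one piece.

Call a part *marked* if it is incident with a violated edge. A part that meets an unclean piece is marked, because the piece is connected and contains a violated edge. Any other part ends at a violated link or at the last node of its path. So every path contains at most one unmarked part.

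Let $Q$ arise from $H_y[X]$ by contracting the parts. It suffices to bound the treewidth of $Q$. We make two observations.

First, the unmarked parts lie on different paths. By Lemma 4.1 they induce a subgraph of $Q$ of treewidth less than $m_0^2$.

Second, every link has an end in $B$. A part that avoids $B$ is therefore a component of $H_y[K]$ for some piece $K$, and no two such parts are adjacent in $Q$. Hence every edge of $Q$ has an end that contains a vertex of $B$.

If the treewidth of $Q$ is sufficiently large, then by (F1) it has a grid minor of side $m\,m_0^2$, with $m$ as in Lemma 4.2. Merge squares of side $m_0^2$ into single branch sets. A square has treewidth $m_0^2$, so it contains a marked part. It also contains more than $q$ disjoint edges of $Q$, so it is fat. This contradicts Lemma 4.2. □

## 5. A quasi-polynomial time algorithm

We now solve the exact problem on an admissible instance. The algorithm produces a list of assignments and returns the best listed assignment of each weight. We have to show that $x^*$ is listed.

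Instances of constant size are solved by enumeration. Otherwise compute $B$ by Lemma 2.2. For every set $A$ of at most $\theta$ vertices and every assignment on $A$, run the two procedures below. We analyze the run in which $A$ is as in Lemma 2.2 and its assignment is correct.

*The procedure for case* (II). This procedure is used only if all weights are zero; by admissibility, (II) cannot occur otherwise. Try every block $C$ with the property in (II).

A component $K$ of $G-A-C$ has at most one neighbor in $C$. For each value of this neighbor, optimize over $K$ by trying all assignments on $K\cap B$ and calling the oracle on the components of $K-B$. The results change only the linear coefficients on $C$ and an additive constant. Since $C$ is balanced, complementing suitable variables makes all its quadratic coefficients non-negative. A minimum cut computation [20] now yields $x^*$.

*The procedure for case* (I). Choose a block $C$ of $G-A$ such that each component of $G-A-C$ has at most $n/2$ vertices. We call these components *pendant*; each has at most one neighbor in $C$. Construct the paths of Section 4 and the following fragments:

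- both assignments on each single vertex;
- for every subpath, the at most two assignments that make it clean;
- for every component $K$ of $G-B$ and every pendant component $K$, the best assignment on $K$ of each weight, for each assignment on $N(K)$.

The last kind is computed by oracle calls. Since $|N(K)|$ is bounded, there are $2^{O(\lambda)}$ fragments in all. By unique optimality, $x^*|_K$ is among them for each such $K$.

Initially only the variables in $A$ are fixed. In a *phase* we apply Theorem 3.5 with $t=2t_0$ to the unfixed variables, restricting the fragments to them. We branch over the resulting partial assignments and fix the variables they assign. We run $O(\log n)$ phases and list all complete assignments obtained.

**Lemma 5.1.** *In case* (I), *some branch produces $x^*$.*

**Proof.** In each phase, follow the branch guaranteed by Theorem 3.5. For the analysis we maintain an assignment $y$ on $C$ that agrees with $x^*$ on all unfixed vertices. Initially $y=x^*|_C$.

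We claim that a phase fixes all vertices of all simple patches of $y$. Let $X$ be such a patch, and consider $H^*$ restricted to the unfixed vertices. Edges of $C$ that leave $X$ and have two unfixed ends are violated by $x^*$. So a component that meets $X$ lies within $X$ and the pendant components attached to $X$.

Take the decomposition from Theorem 4.3. For each pendant component attached to $X$, add a bag consisting of it and its neighbor in $X$. The fragment given by $y$ on a clean subpath is correct on the unfixed vertices, and each piece lies in a component of $G-B$. So, after restriction to the unfixed vertices, every bag is covered by $2t_0$ correct fragments. The claim follows from Theorem 3.5.

Suppose $y$ has $c\ge2$ patches. Take a spanning tree of the graph obtained from $C$ by contracting the patches. The number of components of $C-X$ is at most the degree of $X$ in this tree. More than half of the degrees are at most three, so one side of the bipartition of the tree contains at least $c/4$ simple patches.

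These patches are fixed after the phase, so we may complement $y$ on them. All satisfied edges remain satisfied, and each complemented patch merges with an uncomplemented neighbor in the tree. At most $3c/4$ patches remain.

After $O(\log n)$ phases there is only one patch. It is simple, so the next phase fixes all of $C$. Each remaining component of $H^*$ then lies in a pendant component and is covered by one correct fragment. One more phase fixes it. □

The phases take $2^{O(\lambda^{13})}$ operations and oracle calls in total, and this dominates all other steps. We answer oracle calls recursively. The recursion has depth $O(\lambda)$, and all numbers keep polynomial length. We have proved the following.

**Theorem 5.2.** *Fix $k$ and $h_0$. Consider instances whose signed support is not $k$-universal, and whose support has no $K_{h_0}$ minor or whose weights are all zero. A best assignment of every attainable weight can be computed deterministically in time $2^{O(\log^{14}(n+W))}$ times a polynomial in the input length.*

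## 6. Negative results

Two standard reductions show that the conditions in Theorem 5.2 are the right ones.

**Lemma 6.1.** *The unconstrained problem is strongly NP-hard on negative planar graphs. QKP is strongly NP-hard on positive complete graphs.*

**Proof.** For a planar graph, put $c_i=1$ and $c_{ij}=-1$. Dropping one end of an edge with both ends chosen never decreases $F$. So the optimal value is the independence number, which is NP-hard to compute on planar graphs [12].

For a graph $J$ and an integer $b\ge2$, put $a_i=1$ and $c_i=0$. Let $c_{ij}=1$ on the edges of $J$ and $c_{ij}=0$ on all other pairs. The optimal value is $\binom b2$ if and only if $J$ has a clique of size $b$. □

**Theorem 6.2.** *Let $\mathcal C$ be a class of signed graphs that is closed under signed minors.*

(a) *If $\mathcal C$ contains all planar signed graphs, then QKP on $\mathcal C$ is strongly NP-hard, even without the knapsack constraint.*

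(b) *If $\mathcal C$ misses a planar signed graph but contains all positive complete graphs, then QKP on $\mathcal C$ is strongly NP-hard, while the unconstrained problem is solvable in time $2^{O(\log^{14}n)}$ times a polynomial in the input length.*

(c) *If $\mathcal C$ misses a planar signed graph and a positive complete graph, then QKP on $\mathcal C$ is solvable in time $2^{O(\log^{14}(n+b))}$ times a polynomial in the input length.*

**Proof.** The hardness claims are Lemma 6.1. By Lemma 2.1, the instances in (c) and the unconstrained instances in (b) are admissible for suitable $k$ and $h_0$. Apply Theorem 5.2. In (c) we have $W\le nb$, and we return the best assignment of weight at most $b$. □

A graph $J$ is an *odd minor* of a graph $G$ if the negative $J$ is a signed minor of the negative $G$.

**Corollary 6.3.** *For every fixed planar graph $J$, a maximum weight independent set can be found in quasi-polynomial time in graphs that do not have $J$ as an odd minor.*

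**Proof.** Let the $c_i$ be the vertex weights, and put $c_{ij}=-1-\max_v|c_v|$ on every edge. Every unconstrained optimum is then an independent set. The support excludes the negative $J$ as a signed minor, so Lemma 2.1(a) and Theorem 5.2 apply. □

## 7. Conclusion

For supports closed under signed minors, there are only two sources of strong NP-hardness in QKP, unless every problem in NP has a quasi-polynomial algorithm. Planar graphs with arbitrary signs make the objective function hard to maximize. Large positive cliques make the knapsack constraint hard to impose.

Our algorithms are quasi-polynomial, and we have not tried to reduce the exponent 14. They do not improve the known bounds for bounded treewidth, and they do not address the question in [21] of an $O(nb)$ algorithm for edge series–parallel supports. A natural next question is whether the unconstrained problem, and with it the problem in Corollary 6.3, can be solved in polynomial time whenever a planar signed graph is excluded.
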